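# A square-root threshold for the equivalence of synaptic filtering and random transmission delays in spiking neuron networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of a spike can be spread over time by a filter at each synapse, or by delays that vary from synapse to synapse. An approximate calculation of Biggio, Storace and Mattia indicates that the two mechanisms produce the same population rate. Here we determine when they produce the same spikes. We consider $N$ integrate-and-fire neurons with a hard threshold, a positive refractory period and independent white noise. Each neuron has at most $C$ inputs of weight $O(1/C)$, with bounded kernels and a positive minimum delay. The delays are drawn once, independently, and are not observed. For every wiring diagram, we prove that the laws of the two complete spike rasters on $[0,T]$, $T\ge1$, differ in total variation by at most a constant times $(\sqrt N/C)\,T\min\{\sqrt T,\log^2C\}$. No stability of the collective dynamics is assumed. For identical neurons started at reset, with one common kernel, large $C$ and weights that are really of order $1/C$, we prove a matching lower bound at every fixed $T$ beyond the minimum delay. In these networks the two mechanisms become indistinguishable exactly when $C/\sqrt N\to\infty$.

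## I. Introduction

Neurons do not respond to each other instantly, and two different mechanisms are responsible. A synapse can turn a spike into a current with time course $\rho$. Alternatively, it can deliver the spike as a sharp pulse, after a delay that varies across synapses with density $\rho$. The first mechanism acts within each connection and makes the membrane potential non-Markovian [1,2]. The second acts across connections and is compatible with a one-dimensional population density description [3,4].

Biggio, Storace and Mattia [5] called these mechanisms local and distributed inertia, and asked whether a network can tell them apart. At order zero in the synaptic fluctuations they obtained the same rate equation for both. Their simulations showed nearly equal power spectra, together with a small systematic difference in mean rate.

This leaves two difficulties. First, the approximation error is uncontrolled. In a finite network it competes with fluctuations of order $N^{-1/2}$, and recurrent dynamics may amplify it. Second, the mechanisms should differ most in precise spike timing, which the population rate does not show. A pulse can trigger a spike at the instant it arrives, and a fixed delay repeats the same lag at every transmission. Rigorous mean-field limits for random delays [6,7] and for filtered interactions [8–10] do not resolve effects of this size.

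Here we compare the joint laws of all spike times of all neurons. The setting is a network of noisy, refractory integrate-and-fire neurons with in-degree at most $C$, weights $O(1/C)$, and bounded kernels with a positive minimum delay. The observer knows the wiring, but not the individual delays.

Theorem 1 bounds the total variation distance by a multiple of $\sqrt N/C$, with a prefactor that grows only linearly in time, up to logarithms of $C$. It holds for any wiring and in any dynamical state. Theorem 2 shows that the order $\sqrt N/C$ is attained at fixed times, for identical neurons started at reset with a common kernel and nondegenerate weights. For such networks with $C\gg\sqrt N$, no analysis of the spikes on a fixed time window can identify the mechanism. With $1\ll C\ll\sqrt N$, counting spikes identifies it.

## II. Two networks with the same mean input

We measure time in units of the refractory period. Outside refractory periods, the potential of neuron $i$ obeys

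$$dV_i=[-\gamma V_i+f_i(t,V_i)+I_i(t)]\,dt+\sigma\,dB_i ,$$

where $\gamma\ge0$, $\sigma>0$, and the $B_i$ are independent Brownian motions. When $V_i$ reaches or jumps over $v_{\rm thr}$, the neuron spikes. It then ignores its input for one unit of time and restarts from $v_{\rm res}<v_{\rm thr}$. The initial potentials are arbitrary numbers not exceeding $v_{\rm res}$, and there are no spikes before time 0.

Let $S_j$ be the set of spike times of neuron $j$. The *filter network* and the *delay network* have the inputs

$$I_i^{\rm fil}(t)=\sum_jJ_{ij}\sum_{s\in S_j}\rho_{ij}(t-s),\qquad I_i^{\rm del}(t)=\sum_jJ_{ij}\sum_{s\in S_j}\delta(t-s-d_{ij}).$$

The delays $d_{ij}$ have densities $\rho_{ij}$, are independent of each other and of the noise, and stay fixed in time. We assume the following, for some constant $w$.

- **(A1)** Each $f_i$ is measurable in $t$ and $C^1$ in $v$, with $|f_i|+|\partial_vf_i|\le w$ for $v\le v_{\rm thr}$.
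- **(A2)** Each row of $J$ has at most $C$ nonzero entries, $2\le C\le N$, and $|J_{ij}|\le w/C$.
- **(A3)** The densities $\rho_{ij}$ vanish below some $d_0>0$, and $\sum_{m\ge0}\sup_{[m,m+1]}\rho_{ij}\le w$.

This covers perfect, leaky and exponential integrate-and-fire neurons, bounded time-dependent stimuli, and any mixture of excitation and inhibition. It includes shifted exponential kernels, uniformly over all decay times above any positive value.

Let $Q$ be the law of the raster $(S_i\cap[0,T])_{i\le N}$ in the filter network. Let $P$ be its law in the delay network, averaged over the delays. We put

$$\varepsilon=1/C,\qquad \ell=\log C .$$

The constants $K$ and $c$ may change from line to line, and $a\lesssim b$ means $a\le Kb$. Except in Sec. V and Appendix E, they depend only on $\gamma,\sigma,v_{\rm thr},v_{\rm res},w$.

We use the Hellinger distance, $H^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$. Recall that $H$ is a metric, that $H^2$ is jointly convex and decreases under measurable maps, and that $H^2\le{\rm TV}\le\sqrt2H$. We also use McDiarmid's inequality [11]. If changing the $j$th of several independent variables changes a function by at most $c_j$, then each one-sided deviation of size $s$ from its mean has probability at most $\exp(-2s^2/\sum c_j^2)$.

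## III. Reduction to one step of a single neuron

### A. Removing the network

Let $P^{(i)}$ be the raster law when neuron $i$ receives delayed pulses and all other neurons receive filtered currents.

**Lemma 1.** ${\rm TV}(P,Q)\le K\big(\sum_iH^2(P^{(i)},Q)\big)^{1/2}$, with an absolute constant $K$.

*Proof.* Cut time into blocks of length $d_0$. Given the raster on earlier blocks, the spikes of neuron $i$ in block $m$ depend only on its private variables $(B_i,(d_{ij})_j)$. By induction on $m$, these variables remain conditionally independent across neurons. Their conditional law depends only on the earlier raster and on the mechanism used by neuron $i$.

Thus $P$ and $Q$ are generated by product kernels $\bigotimes_ip_{im}$ and $\bigotimes_iq_{im}$, and $P^{(i)}$ uses $p_{im}$ for neuron $i$ only. Put $h_{im}=H^2(p_{im},q_{im})$ and $H_i=H(P^{(i)},Q)$.

Let $Z_m$ be the square root of the $Q$-density of the absolutely continuous part of $P^{(i)}$ on the first $m$ blocks. Then $E_Q[Z_m\mid\text{past}]=Z_{m-1}(1-h_{im})$, so

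$$H_i^2=E_Q\sum_mZ_{m-1}h_{im}.$$

At every stopping time, $E_Q(1-Z)^2\le2-2E_QZ\le2H_i^2$. Hence $Q(\min_mZ_m<1/2)\le8H_i^2$, and $E_Q\min(1,\sum_mh_{im})\le10H_i^2$.

The squared distance between the two product kernels is $\eta_m\le\sum_ih_{im}$. Therefore

$$E_Q\min\Big(1,\sum_m\eta_m\Big)\le\eta:=10\sum_iH_i^2 .$$

Let $P^\circ$ use the kernels of $P$ while the running sum of the $\eta_m$, including the current block, is at most $1/2$. Afterwards it uses those of $Q$. Let $\eta^\circ\le1/2$ be the sum over the blocks of the first kind, and let $Z$ be the root density of $P^\circ$.

Dividing $Z$ by the product of $1-\eta_m$ over those blocks gives a variable of $Q$-mean one. The product is at least $1/(1+2\eta^\circ)$. So $H_\circ=H(P^\circ,Q)$ satisfies

$$H_\circ^2\le2E_Q[Z\eta^\circ]\le2\eta+2\|Z-1\|_2\|\eta^\circ\|_2\le2\eta+2H_\circ\sqrt\eta ,$$

and $H_\circ\le3\sqrt\eta$. Finally, ${\rm TV}(P,P^\circ)\le P^\circ(\sum\eta_m>1/2)\le2\eta+{\rm TV}(P^\circ,Q)$. ∎

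Now fix $i$ and condition on the Brownian motions of all other neurons. Under both $P^{(i)}$ and $Q$, their spikes are the same deterministic function of the earlier spikes of neuron $i$. By convexity, it suffices to compare the two versions of one neuron in such a feedback loop.

We drop the index $i$ and add zero weights so that there are exactly $C$ synapses. The law of their delays $\mathbf d=(d_j)$ is denoted by $\Pi$.

### B. One step

We divide the non-refractory time of the neuron into *steps*. A step lasts until the next spike or for one unit of time, whichever comes first. In the second case we record the potential, which only gives the observer more information. The first $n=\lceil T\rceil$ steps determine the spikes in $[0,T]$.

Given the earlier outcomes, the presynaptic trains during a step are fixed: they are the trains produced if the neuron stays silent. By refractoriness, each synapse delivers at most one pulse per step.

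At elapsed time $s$ in a step, put $\xi=e^{\gamma s}(v_{\rm thr}-V)/\sigma$ and use the clock $r=\int_0^se^{2\gamma s'}ds'\in[0,t_1]$, where $t_1\ge1$. Then $\xi$ is a standard Brownian motion started at some $x>0$ and killed on leaving $(0,\infty)$. It has a drift $b_0(r,\xi)$ that is bounded together with its space derivative.

In the delay version, $\xi$ also jumps by $a_j(\tau_j)$ at the arrival times $\tau_j$, where $a_j=-J_je^{\gamma s}/\sigma=O(\varepsilon)$. Under $\Pi$, the $\tau_j\in(0,t_1]\cup\{\infty\}$ are independent and have densities $\rho_j\lesssim1$ on $(0,t_1]$. In the filter version, the jumps are replaced by the drift $\sum_ja_j\rho_j$.

The outcome $e=(t,y)$ is either a *spike*, with $y=0$, or a *sample*, with $t=t_1$ and $y=\xi_{t_1}>0$. Its law is $\mathsf P_\tau$ in the delay version with given $\tau=(\tau_j)$, and $\mathsf Q$ in the filter version.

An outcome is *extreme* if it is a spike with $t<\varepsilon x$, or a sample with $y<e^\gamma\varepsilon$ or $|x-y|>1/\varepsilon$. Otherwise it is *ordinary*, and for large $C$ the next step starts from a point at least $\varepsilon$. We use the weights

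$$W=e^{(x-y)^2/100t},\qquad z=1+1/x,\qquad\zeta=\sqrt z+\varepsilon z^2,$$

$$\kappa(r)=1+(r+x^2)^{-1/2}+(|t-r|+y^2+\varepsilon^2)^{-1/2},\qquad\kappa(\infty)=1 .$$

For $x\ge\varepsilon$ we have $\sqrt z\le\zeta\lesssim z$.

**Proposition 2.** Let $C$ be large and $x\ge\varepsilon$.

(a) The law $\mathsf Q$ has a density $q$, with $W^2q\lesssim xt^{-3/2}e^{-x^2/4t}$ for spikes and $W^2q\lesssim(1\wedge y)e^{-(x-y)^2/4t_1}$ for samples. Extreme outcomes have $\mathsf Q$-probability $\lesssim\varepsilon^2+e^{-cx/\varepsilon}$.

(b) There is a set of *regular* configurations $\tau$ whose complement has probability $\lesssim\varepsilon^{30}$, also conditionally on any value of any one $\tau_j$. For regular $\tau$,

$$\mathsf P_\tau=(1+X)\mathsf Q+Y+Z$$

is a sum of nonnegative measures. Here $Z$ is the restriction of $\mathsf P_\tau$ to extreme outcomes, and $Y$ is carried by ordinary spikes. Writing $|Y|$ and $|Z|$ for total masses,

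$$|X|\lesssim W,\qquad\int X^2d\mathsf Q\lesssim\varepsilon\ell^2z^2,\qquad|Y|\lesssim\varepsilon\zeta,\qquad|Z|\lesssim\varepsilon^2+e^{-cx/\varepsilon}.$$

Moreover, for a probability measure $\lambda$ on $[0,\varepsilon^2]$,

$$Y(dt)\lesssim\varepsilon^2Wq(t)\sum_j\lambda(dt-\tau_j).\tag{1}$$

(c) Put $X=0$ for irregular $\tau$. For each ordinary outcome,

$$|E_\Pi X|\lesssim\varepsilon W,\qquad E_\Pi X^2\lesssim\varepsilon\ell W^2 .$$

On the regular set, $X$ equals a function $\tilde X$ of $\tau$ with $|\tilde X|\lesssim CW$ everywhere. Changing one $\tau_j$ from $r$ to $r'$ changes $\tilde X$ by $\lesssim\varepsilon W[\kappa(r)+\kappa(r')]$.

The proof is in Appendices A–D. The measure $Y$ describes spikes fired at or just after the arrival of a pulse. Part (c) expresses the main cancellation: the relative change $X$ may be of order $\sqrt\varepsilon$, but its average over the delays is of order $\varepsilon$.

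## IV. Equivalence of the spike rasters

The same delays act in every step, so the steps cannot be averaged separately. Let $\mathcal P$ and $\mathcal Q$ be the laws of $(e_1,\dots,e_n)$ in the two versions, with $\mathcal P$ averaged over $\Pi$.

**Proposition 3.** If $C$ is large and $n\le2\sqrt C$, then $H(\mathcal P,\mathcal Q)\lesssim n\varepsilon\min\{\sqrt n,\ell^2\}$.

*Proof.* Quantities belonging to step $k$ carry the index $k$. Call a step *active* if no earlier outcome was extreme. At inactive steps, and at steps where $\mathbf d$ gives an irregular configuration, put $X_k=Y_k=Z_k=0$. At inactive steps, also put $x_k=W_k=1$ in the weights.

Let $\mathcal P'$ be generated by $\Pi$ and the kernels $(1+X_k)\mathsf Q_k+Y_k+Z_k$. It can be coupled with $\mathcal P$ until the first extreme outcome or irregular step. Expanding the product of kernels gives

$$\mathcal P'=\mathcal P^0+\mathcal P^1+\mathcal P^2 .$$

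The first term contains no $Y$ or $Z$, the second contains one $Y$ and no $Z$, and the third is the rest.

We write $\mathbb E$ and $\|\cdot\|$ for the expectation and $L^2$ norm under $\Pi\otimes\mathcal Q$. We write $\mathbb E_k$ for the expectation given $\mathbf d,e_1,\dots,e_{k-1}$. Proposition 2 gives

$$-\mathbb E_kX_k=\pi_k:=|Y_k|+|Z_k|\lesssim\varepsilon\zeta_k,\qquad\mathbb E_kX_k^2\le\beta_k:=K\varepsilon\ell^2z_k^2 .\tag{2}$$

Because the density of a sample is $O(y)$, it also gives

$$\mathbb E_k[W_k^2\zeta_{k+1}^2]\lesssim1,\qquad\mathbb E_k[W_k^2z_{k+1}^2]\lesssim\ell,\qquad\mathbb E_k[W_k^2e^{-cx_{k+1}/\varepsilon}]\lesssim\varepsilon^2.\tag{3}$$

In particular, each step is the first to have an extreme outcome with $\mathcal Q$-probability $\lesssim\varepsilon^2$. We repeatedly use $n\varepsilon\ell^4\lesssim1$.

*Step 1: fixed delays.* Put $L_k=\prod_{l\le k}(1+X_l)$ and $U_k=L_k-1$. By (2), (3) and $|X_k|\lesssim W_k$,

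$$\mathbb E_k[(1+X_k)^2(1+\beta_{k+1})]\le(1+\beta_k)(1+K\varepsilon\ell^3).$$

Hence, for every $\mathbf d$,

$$E_{\mathcal Q}L_k^2\le1+Kn\varepsilon\ell^3,\qquad E_{\mathcal Q}[L_k^2\zeta_{k+1}^2]\lesssim1.\tag{4}$$

The same bounds hold conditionally for products that begin just after an ordinary spike. Since $1-\mathbb EL_k=\sum_l\mathbb E[L_{l-1}\pi_l]\lesssim n\varepsilon$, we obtain

$$\|U_k\|^2\lesssim n\varepsilon\ell^3,\qquad\|U_kz_{k+1}\|^2\lesssim n\varepsilon\ell^4.\tag{5}$$

The second bound follows from $U_k=U_{k-1}(1+X_k)+X_k$, using (3) and Proposition 2(c).

Next let $R_k=U_k-\sum_{l\le k}X_l=\sum_{l\le k}U_{l-1}X_l$. Splitting this sum into a martingale and its compensator, (2) and (5) give

$$\|R_k\|^2\lesssim n^2\varepsilon^2\ell^6+n^3\varepsilon^3\ell^4\lesssim n^2\varepsilon^2\ell^6.\tag{6}$$

*Step 2: correlation between two steps.* For $l<k$, let $O_k$ be the event that $e_1,\dots,e_k$ are all ordinary. We claim that

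$$\|1_{O_k}E_\Pi[X_lX_k]\|\lesssim\varepsilon.\tag{7}$$

Fix outcomes in $O_k$, and decompose $\tilde X_l$ and $\tilde X_k$ into martingale differences in the independent variables $d_j$. As $E_\Pi\kappa(\tau_j)\lesssim1\le\kappa$, the $j$th difference is $\lesssim\varepsilon W\kappa(\tau_j)$. The means and the irregular sets contribute $\lesssim\varepsilon^2W_lW_k$. Therefore

$$|E_\Pi[X_lX_k]|\lesssim\varepsilon^2W_lW_k\sum_jE_\Pi[\kappa_l(\tau_j^l)\kappa_k(\tau_j^k)].$$

For fixed $j$, let $\omega(r)\,dr=E_\Pi[\kappa_l(\tau_j^l);\tau_j^k\in dr]$. Bounded arrival densities and Jensen's inequality give $\|\omega\|_{3/2}\lesssim1$. By Hölder's inequality, the last expectation is

$$\lesssim1+x_k^{-1/3}+\int\omega(r)(|t-r|+y^2)^{-1/2}dr,\qquad(t,y)=e_k .$$

For samples, the integral is $\lesssim y^{-1/3}$. For spikes, it has bounded $L^4(dt)$ norm by Young's inequality, since $|u|^{-1/2}$ is locally in $L^{12/7}$. Also $\|W_k^2q_k\|_{L^2(dt)}\lesssim z_k$.

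So the square of that expectation has integral $\lesssim z_k$ against $W_k^2\,\mathsf Q_k$. Since $\mathbb E[W_l^2z_k]\lesssim1$ by (3), summing over $j$ proves (7).

*Step 3: the term $\mathcal P^0$.* Its $\mathcal Q$-density is $\bar L_n=E_\Pi L_n$, with increments $A_k=E_\Pi[L_{k-1}X_k]$. Extreme values of $e_k$ contribute $\lesssim\varepsilon^2$ to $\|A_k\|^2$, by (3) and (4). On $O_k$ we have

$$A_k=E_\Pi X_k+E_\Pi[U_{k-1}X_k]=E_\Pi X_k+\sum_{l<k}E_\Pi[X_lX_k]+E_\Pi[R_{k-1}X_k].$$

Apply Proposition 2(c) and Cauchy–Schwarz in $\mathbf d$. With (5), the first expression gives $\|A_k\|\lesssim\sqrt n\,\varepsilon\ell^2$. With (6) and (7), the second gives $\|A_k\|\lesssim n\varepsilon$.

The conditional mean of $A_k$ given the earlier outcomes is $-E_\Pi[L_{k-1}\pi_k]$, which has norm $\lesssim\varepsilon$ by (4). Orthogonality of martingale increments now yields

$$\|\bar L_n-1\|\lesssim n\varepsilon\min\{\sqrt n,\ell^2\}.\tag{8}$$

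*Step 4: the term $\mathcal P^1$.* By (1), as a measure on outcomes and delays, $\mathcal P^1\lesssim\varepsilon^2\sum_{l,j}M_{lj}$. The measure $M_{lj}$ uses $W_lq_l(t)\lambda(dt-\tau_j^l)$ at step $l$, and $(1+X_k)\mathsf Q_k$ at all other steps.

Disintegrate $\Pi$ with respect to $\tau_j^l$, and write $t$ for the spike time in step $l$. Then $M_{lj}$ has density $\Phi=W_l\prod_{k\ne l}(1+X_k)$ with respect to

$$\nu_{lj}=\mathcal Q(de_1\cdots de_n)\,1_{O_l\cap\{e_l\text{ a spike}\}}\int\lambda(du)\,\rho_j^l(t-u)\,\Pi(d\mathbf d\mid\tau_j^l=t-u).$$

Given the outcomes, $\nu_{lj}$ has bounded mass, and the delays other than $d_j$ retain their original law.

Integrate out the steps after $l$ using (4), and use $L_{l-1}^2\le2+2U_{l-1}^2$. In the term containing $U_{l-1}^2$, bound $W_l^2q_l$ by $Kz_l^2$ and integrate over $t$, which removes the conditioning. This gives

$$\int\Phi^2d\nu_{lj}\lesssim1+\|U_{l-1}z_l\|^2\lesssim1 .$$

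By Cauchy–Schwarz, the outcome marginal of $\mathcal P^1$ has a $\mathcal Q$-density $L^{(1)}$ with $\|L^{(1)}\|\lesssim nC\varepsilon^2=n\varepsilon$.

Cauchy–Schwarz also bounds the $M_{lj}$-mass of the event that some step is irregular by $K(n\varepsilon^{30})^{1/2}$. The same bound holds for $\mathcal P^0$, by (4).

*Step 5: the remainder.* Classify the terms of $\mathcal P^2$ by their first factor $Y$ or $Z$. If it is $Z_l$, the mass is $\mathbb E[L_{l-1}|Z_l|]\lesssim\varepsilon^2$. If it is $Y_l$ and the next such factor occurs at step $k$, two applications of (2) and (4) give mass $\lesssim\varepsilon^2$. Thus $|\mathcal P^2|\lesssim n^2\varepsilon^2$.

An extreme outcome at an active regular step arises only from $Z$. Together with Step 4, this shows that ${\rm TV}(\mathcal P,\mathcal P')\lesssim n^2\varepsilon^2$. Finally, $\sqrt L\ge\frac12(1+L)-\frac12(L-1)^2$ gives

$$2H^2(\mathcal P',\mathcal Q)\le|\mathcal P^2|+\|\bar L_n+L^{(1)}-1\|^2 .$$

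The proposition follows from (8) and the triangle inequality. ∎

**Theorem 1.** Assume (A1)–(A3). There is a constant $K=K(\gamma,\sigma,v_{\rm thr},v_{\rm res},w)$ such that, for all $T\ge1$,

$${\rm TV}(P,Q)\le K\,\frac{\sqrt N}{C}\;T\min\{\sqrt T,\log^2C\}.$$

*Proof.* Since $N\ge C$, the claim is trivial for a suitable $K$ when $C$ is bounded or $T>\sqrt C$. Otherwise, Proposition 3 bounds every $H(P^{(i)},Q)$, and Lemma 1 completes the proof. ∎

Equivalently, the two networks can be coupled so that *every spike of every neuron occurs at the same time*, except on an event of the stated probability. The bound therefore applies to any statistic, including fluctuations magnified by $\sqrt N$, pairwise correlations and oscillation phases. For all-to-all networks it tends to zero whenever $T\ll\sqrt N/\log^2N$, even at a bifurcation or from an unstable state.

## V. Testing the equivalence below the threshold

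To show that the bound is sharp, we make the following additional assumption.

- **(A4)** All $f_i$ equal one smooth function of $v$, all neurons start at $v_{\rm res}$, and all $\rho_{ij}$ equal one density $\rho$, whose support has infimum $d_0$. Moreover, $\sum_{i,j}J_{ij}^2\ge w_0N/C$ for some $w_0>0$.

Fix $T>d_0$. Constants may now also depend on $f,\rho,w_0,T$.

Up to time $d_0$ the neurons are independent, and the two networks coincide. Condition on the raster up to that time, and choose $h<\min\{1,d_0,T-d_0\}$. The input in the window $(d_0,d_0+h]$ then comes from spikes in $[0,h]$, at most one per neuron. Let $m_j=\int_0^{d_0+h-s_j}\rho$ if neuron $j$ spiked at $s_j\le h$, and let $m_j=0$ otherwise.

Let $\mathcal S$ be the set of neurons that were silent up to $d_0$. In either network, they spike in the window independently of each other. Call the conditional probabilities $p_i^{\rm del}$ and $p_i^{\rm fil}$.

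**Lemma 4.** For a sufficiently small fixed $h$ and all large $C$,

$$p_i^{\rm del}-p_i^{\rm fil}\ge c\sum_jJ_{ij}^2m_j-K\varepsilon^2\qquad(i\in\mathcal S).$$

The proof is in Appendix E. The leading term is positive for both excitatory and inhibitory synapses. Pulses add variance to the input, and the flux through a threshold responds immediately to added variance, as is known from Refs. [12,13].

**Theorem 2.** Assume (A1)–(A4) and fix $T>d_0$. There are $c>0$ and $C_0$ such that, for $C\ge C_0$,

$${\rm TV}(P,Q)\ge c\min\Big\{1,\frac{\sqrt N}{C}\Big\},\qquad{\rm TV}(P,Q)\ge1-e^{-cC}-2e^{-cN/C^2}.$$

*Proof.* Put $D=\sum_{i\in\mathcal S}\sum_jJ_{ij}^2m_j$. A neuron has positive probability of staying silent, and $Em_j>0$. Independence for $i\ne j$ therefore gives $ED\ge cN\varepsilon$ for large $C$.

Changing the spike train of neuron $j$ changes $D$ by at most $c_j=\sum_i(J_{ij}^2+J_{ji}^2)$. We have $\max c_j\lesssim N\varepsilon^2$ and $\sum c_j\lesssim N\varepsilon$. By McDiarmid's inequality, $D\ge cN\varepsilon$ with probability at least $1-e^{-cC}$.

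On this event, let $\Delta_+$ and $\Delta_-$ be the sums of the positive and negative parts of $p_i^{\rm del}-p_i^{\rm fil}$. Lemma 4 gives $\Delta_+\ge cN\varepsilon$ and $\Delta_-\lesssim N\varepsilon^2$.

Let $\Sigma$ count the neurons of $\mathcal S$ that spike in the window. Its conditional means in the two networks differ by at least $cN\varepsilon$. By Hoeffding's inequality, the test that thresholds $\Sigma$ at their midpoint errs with probability at most $e^{-cN\varepsilon^2}$ in each network. This proves the second bound.

For the first, put $M=\sqrt N+\Delta_++\Delta_-$, and let $\mu$ be the conditional mean of $\Sigma$ in the filter network. Use the test function $\tanh((\Sigma-\mu)/M)$, and replace the independent indicators one at a time.

By Chebyshev's inequality, the sum of the other indicators is always within $3M$ of $\mu$ with probability at least $3/4$. Each replacement therefore changes the expectation by $p_i^{\rm del}-p_i^{\rm fil}$ times a number in $[c/M,1/M]$. The total change is at least

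$$(c\Delta_+-\Delta_-)/M\gtrsim\min\{1,\sqrt N\varepsilon\}.$$

Averaging over the common past completes the proof. ∎

Together, the theorems show that under (A1)–(A4), for fixed $T>d_0$ and large $C$,

$${\rm TV}(P,Q)\asymp\min\{1,\sqrt N/C\}.$$

As $C\to\infty$, the distance tends to 0 if and only if $C/\sqrt N\to\infty$. It tends to 1 if $C/\sqrt N\to0$.

## VI. Discussion

Delays add an input variance of order $1/C$, which changes a population spike count by an amount of order $N/C$. The count itself fluctuates by about $\sqrt N$. This suggests the threshold, and Theorem 2 confirms it for one particular count.

The less evident statement is Theorem 1. On a fixed time window, nothing else in the raster improves on this order, although the observer has exact spike times and the entire wiring diagram. The membrane traces, in contrast, reveal the mechanism at once, because they jump in one network and not in the other.

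### A. Relation to earlier work

The equivalence, and the relevance of small synaptic fluctuations to it, were proposed in Ref. [5]. The theorems above control its error, extend it from the population rate to all spike times, and locate its failure. The sign in Lemma 4 agrees with the lower rate of the filter network reported there, although the lemma concerns a short window and not a stationary rate.

Touboul [6] and Quiñinao and Touboul [7] proved that random delays average to a distributed delay in mean-field limits of diffusive neuron models. Inglis and Talay [8] derived the mean-field limit of filter networks with a hard threshold. Hambly *et al.* [9] treated refractory periods and common noise, and Avitabile and MacLaurin [10] treated delays implemented by filters on the edges. Fluctuation theorems for smooth interacting diffusions on random graphs appear in Refs. [14,15].

These results concern empirical measures or finitely many neurons. To our knowledge, none compares the full rasters of the two networks or gives a threshold for distinguishing them.

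### B. Reduction to one neuron

We never couple the potentials of the two networks, which is why no exponential factor in time appears. Feedback only determines which input a neuron receives, and Proposition 3 holds for every causal input with refractory spacing.

Lemma 1 adapts the Hellinger process technique [16], and is analogous to concurrent composition for Rényi divergences [17]. The appendices use the classical parametrix expansion [18]. They also use a Lipschitz extension followed by a bounded differences inequality, a device found in Ref. [19].

### C. Limitations

The proofs require positive external noise, a positive refractory period and weights $O(1/C)$. They do not cover balanced networks with weights of order $C^{-1/2}$, or neurons with a reflecting lower barrier. The constant in Theorem 1 is not uniform as the noise or the synaptic decay time tends to zero, and we have not evaluated it numerically.

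The law $P$ is averaged over the delays, so Theorem 1 does not apply to an observer who has measured them. Theorem 2 uses the first window after the neurons begin to interact, and proves sharpness in $N$ and $C$ only. The optimal dependence on $T$ remains open.

## Appendix

### A. Expansion of the killed transition density

Let $G_\tau(t;x,y)$ and $\bar G(t;x,y)$ be the killed transition densities of the delay and filter versions. Away from pulse times, the corresponding spike densities are $\frac12\partial_yG(t;x,0+)$. Ratios at $y=0$ are understood as limits, and the bounds below pass to that limit.

Let $\varphi_u$ be the centered Gaussian density of variance $u$, and put $\Psi_u=\varphi_{1.01u}$. A continuous kernel $k$ of duration $u\le t_1$ is *admissible* if it vanishes unless both arguments are positive and

$$|\partial_1^a\partial_2^bk(x,y)|\lesssim u^{-(a+b)/2}\Psi_u(x-y),\qquad a,b\in\{0,1\}.$$

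The killed Brownian kernel $g_u(x,y)=\varphi_u(x-y)(1-e^{-2xy/u})$, extended by zero, is admissible.

A *junction* is either a drift operator $b\,\partial$ with $b$ bounded in $C^1$, or a pulse operator $D_j\psi(v)=\psi(v+a_j)-\psi(v)$. We call $D_j$ and $a_j\partial$ *synaptic*. A *chain* is a composition $k_0D_1k_1\cdots D_mk_m$ of admissible kernels and junctions. Its durations $u_0,\dots,u_m$ are called gaps, and their sum is $t$. Put

$$\tilde\Psi=e^{2|x-y|/\sqrt t}\,\Psi_t(x-y).$$

**Lemma 5.** Let $|x-y|\lesssim t/\varepsilon$. A chain with $m\ge1$ junctions, of which $m'$ are synaptic, is bounded in absolute value by

$$K^m\varepsilon^{m'}\Big(1\wedge\frac{x}{\sqrt{u_0}}\Big)\Big(1\wedge\frac{y}{\sqrt{u_m}}\Big)\frac{\tilde\Psi}{\sqrt t}\prod_{i=1}^{m-1}u_i^{-1/2}.$$

If all junctions are pulses, $u_i$ may be replaced by $u_i+\varepsilon^2$ in the product.

*Proof.* Choose a longest gap, which is at least $t/(m+1)$. Let each junction to its left act on the first variable of the following kernel. Let each junction to its right act, by transposition, on the second variable of the preceding kernel. Every interior kernel then receives one operation, and the longest receives one extra operation in its other variable.

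A drift costs $Ku^{-1/2}$, times $\varepsilon$ if it is synaptic. A pulse is $a_j$ times an average of shifted derivatives, and costs $K\varepsilon u^{-1/2}$. It is also a difference of two shifted kernels, and so costs at most 2. If $x\le\sqrt{u_0}$, write $k_0(x,\cdot)=\int_0^x\partial_1k_0$ to gain the factor $x/\sqrt{u_0}$, and proceed likewise for $y$.

The Gaussian bounds convolve to averages of $\Psi_t(x-y+s)$ with $|s|\le Km\varepsilon+2\sqrt t$. These are at most $\Psi_t(x-y)e^{|s||x-y|/t}\le K^m\tilde\Psi$. ∎

Duhamel's formula expands the killed kernel with a drift $b$ as a sum of time integrals of chains of $g$'s with junctions $b\,\partial$. In that case no shifts occur, and the same argument bounds the derivatives in $x$ and $y$, for all $x,y$. The Dirichlet integral

$$\int_{u_0+\dots+u_m=t}\ \prod_iu_i^{c_i-1}=t^{\sum c_i-1}\,\frac{\prod_i\Gamma(c_i)}{\Gamma(\sum_ic_i)}\tag{9}$$

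shows that the series converges to an admissible kernel. In particular, $\bar G\lesssim(1\wedge x/\sqrt t)(1\wedge y/\sqrt t)\tilde\Psi$, which proves Proposition 2(a).

Writing each shift as $1+D_j$ expresses $G_\tau$ as a finite sum of chains, one for each subset of the pulses before $t$. Their kernels are those with drift $b_0$.

We also need the lower bound

$$\bar G\gtrsim(1\wedge x/\sqrt t)(1\wedge y/\sqrt t)\,\varphi_t(x-y)\,e^{-K|x-y|}.\tag{10}$$

By Girsanov's formula and Jensen's inequality, $\log(\bar G/g_t)\ge-K-KE\int_0^t|b^*_r|\,dr$. Here $b^*$ is the drift of the positive Brownian bridge from $x$ to $y$. It equals $(y-\xi_r)/(t-r)$ plus a nonnegative term, and $E\int b^*_r\,dr=y-x$. Consequently

$$E\int|b^*_r|\,dr\le|x-y|+2\int\frac{E|y-\xi_r|}{t-r}\,dr.$$

Put $\bar\xi=x+(y-x)r/t$ and $s^2=r(t-r)/t$. The density of $\xi_r$ on $v>0$ is proportional to $\varphi_{s^2}(v-\bar\xi)\omega(v)$, where

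$$\omega(v)=(1-e^{-2xv/r})(1-e^{-2vy/(t-r)}).$$

Since $\omega$ increases and $\omega/v^2$ decreases, $\omega(v)\le\omega(\bar\xi+s)\max\{1,(v-\bar\xi)^2/s^2\}$. The normalizing constant is $\gtrsim\omega(\bar\xi+s)$. Hence $E|\xi_r-\bar\xi|\lesssim s$, so that $E\int|b^*_r|\,dr\lesssim1+|x-y|$. This proves (10).

Define $\alpha_x(u)=\sqrt t\,(u\vee(x^2\wedge t))^{-1/2}$. Lemma 5 and (10) give, at ordinary outcomes,

$$\frac{|\text{chain}|}{\bar G}\le K^m\varepsilon^{m'}W\,\frac{\alpha_x(u_0)\alpha_y(u_m)}{\sqrt t}\prod_{i=1}^{m-1}u_i^{-1/2}\le K^m\varepsilon^{m'}W\sqrt t\prod_{i=0}^mu_i^{-1/2}.\tag{11}$$

A single admissible kernel is $\lesssim W\bar G$.

### B. Averaging over the arrival times

**Lemma 6.** At ordinary outcomes,

$$|E_\Pi G_\tau/\bar G-1|\lesssim\varepsilon W,\qquad\|G_\tau/\bar G\|_{L^{3/2}(\Pi)}\lesssim W .$$

*Proof.* For the second bound, apply Minkowski's inequality to the sum over subsets of pulses. By (9) and (11), the subsets of size $m$ contribute at most $K^mWt^{m/6}\,\Gamma((m+1)/4)^{-2/3}$, which is summable.

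For the first, expand both densities in chains of $g$'s. In $E_\Pi G_\tau$, the junction at time $r$ is $b_0\partial+\sum_j\rho_j(r)D_j$, with each $j$ used at most once. In $\bar G$, it is $b_0\partial+\sum_j\rho_j(r)a_j\partial$, without this restriction.

Since $C\varepsilon^2=\varepsilon$, the terms of $\bar G$ with a repeated index have relative size at most $\varepsilon W\sum_mm^2K^m/\Gamma((m+1)/2)\lesssim\varepsilon W$. In the remaining terms, replace $D_j$ by $a_j\partial$ one junction at a time. With $a=a_j$, the error is the operator

$$\mathcal R\psi(v)=\int_0^a(a-s)\,\psi''(v+s)\,ds,\tag{12}$$

where the second derivative is taken in the sense of distributions.

Suppose that this junction lies to the left of the longest gap. The other case is its mirror image. Let $u'$ and $u''$ be the gaps on its left and right. We claim that, compared with a pulse, $\mathcal R$ gains the factor

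$$K\varepsilon\Big[(u'u'')^{-1/4}+\frac{\varepsilon}{u'+\varepsilon^2}\Big]\tag{13}$$

in Lemma 5. There are three cases.

1. If $u'\le\varepsilon^2$, estimate $D_j$ and $a_j\partial$ separately.

2. If $u'\ge u''$, move one derivative onto the second variable of the left kernel, which is otherwise free. This gains $K\varepsilon/\sqrt{u'}$.

3. If $\varepsilon^2<u'<u''$, keep both derivatives on the right kernel. The regular part gains $K\varepsilon/\sqrt{u''}$. The singular part is $\delta(v+s)\,\partial_1g_{u''}(0+,\cdot)$. It evaluates the left kernel within $K\varepsilon$ of the boundary, where that kernel vanishes, and this gives a factor $K\varepsilon/\sqrt{u'}$. The missing integration costs $K/\sqrt{u'}$, because $\Psi_{u'}(v')\Psi_{u''}(v'')\lesssim u'^{-1/2}\Psi_{u'+u''}(v'-v'')$. Including the additional $\varepsilon$ from (12), the gain is $K\varepsilon^2/u'$.

It remains to integrate (11) multiplied by the bracket in (13). For the first term, (9) gives at most $K^mt^{(m-1)/2}/\Gamma(m/2)$.

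For the second, bound the factor of the longest gap by $\sqrt{(m+1)/t}$ and use the other gaps as integration variables. Since $\int_0^\infty\varepsilon u^{-1/2}(u+\varepsilon^2)^{-1}du=\pi$, the result is at most $K^mt^{(m-1)/2}/\Gamma((m+1)/2)$. Summing over synapses, junctions and $m\ge1$ proves the lemma. ∎

### C. Configurations without clusters

Call $\tau$ *spread* if its finite entries are distinct and every interval of length $u$ contains at most $M(1+Cu^{3/4})$ of them. Removing pulses preserves this property.

For a sufficiently large fixed integer $M$, a configuration fails to be spread with probability at most $\varepsilon^{30}$. Indeed, an interval of length $u$ contains at least $m$ pulses with probability at most $(KCu/m)^m$. Take $m=M'(1+Cu^{3/4})$ with $M'$ large. The bound is then at most $C^{-M'/4}$ if $u\le1/C$, and at most $e^{-C^{1/4}}$ otherwise. A union bound over dyadic intervals down to length about $C^{-4/3}$ proves the claim. Fixing one $\tau_j$ adds at most one to each count, so the claim also holds conditionally.

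Put $\theta(u)=\varepsilon(u+\varepsilon^2)^{-1/2}$.

**Lemma 7.** Fix $A\ge1$, and let $\tau$ be spread and $C$ large. Give a monotone sequence of times the weight $\prod A\theta(\text{gap})$. The total weight of all sequences that start at a given time and continue through pulse times is at most $K_A$. The total weight of those that go from $r$ to $r'$ through pulse times is at most $K_A\theta(|r'-r|)$.

*Proof.* Multiply the weight of each gap $u$ by $e^{-\Lambda u}$, at an overall cost $e^{\Lambda t_1}$. Call a gap short if it is less than $C^{-4/3}/(2M+1)$.

From any time, the short gaps have total weight at most $2MA$. By summation by parts, the other gaps have total weight at most $K_A(C^{-1/3}+\Lambda^{-1/4})$. No $2M+1$ consecutive gaps can all be short. For large $\Lambda$ and $C$, blocks of $2M+1$ gaps therefore have total weight at most $1/2$. A geometric series proves the first claim.

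For the second, consider a sequence with $m+1$ gaps. The longest satisfies $\theta\le\sqrt{m+1}\,\theta(|r'-r|)$. Apply the first claim, with $2A$, on each side of it. ∎

Call a spike at $t$ *prompt* if a pulse arrives in $(t-\varepsilon^2,t]$. For spread $\tau$, let $F_\tau=G_\tau/\bar G$ at ordinary outcomes that are not prompt spikes, and let $F_\tau=0$ elsewhere. Then

$$F_\tau\lesssim W,\qquad|F_\tau-F_{\tau\setminus j}|\lesssim\varepsilon W\kappa(\tau_j).\tag{14}$$

To prove this, note that at such outcomes $\alpha_x(u_0)\lesssim\sqrt t\,\theta(u_0)/\varepsilon$, and likewise for $\alpha_y(u_m)$. By the pulse version of (11), each chain has relative size at most $K^mW(\sqrt t/\varepsilon)\prod_{i=0}^m\theta(u_i)$. Lemma 7 gives the first bound. A pulse exactly at the time of a sample is covered by continuity.

The difference $G_\tau-G_{\tau\setminus j}$ is the sum of the chains through $r=\tau_j$. Their parts to the left of $r$, including the factor $\alpha_x(u_0)$, sum to $\lesssim\sqrt{t/r}$ by the second claim of Lemma 7. They also sum to $\lesssim\sqrt{t/(x^2\wedge t)}$ by the first claim. Hence they sum to $\lesssim\alpha_x(r)$. Likewise, the parts to the right sum to $\lesssim\alpha_y(t-r)$.

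Considering $r\le t/2$ and $r>t/2$ separately gives $t^{-1/2}\alpha_x(r)\alpha_y(t-r)\lesssim\kappa(r)$. Finally, if pulse $j$ makes the spike prompt, then $\varepsilon\kappa(\tau_j)\gtrsim1$ and the first bound suffices. This proves (14).

The same summation gives two boundary estimates. If the last pulse before an ordinary spike arrives at $t-u$, with $0<u<\varepsilon^2$, then $\alpha_0(u_m)\lesssim\sqrt{t/u}\;\theta(u_m)$. Therefore

$$G_\tau/\bar G\lesssim\varepsilon W/\sqrt u.\tag{15}$$

If $y\lesssim\varepsilon$, $t\ge\varepsilon^2$ and $|x-y|\lesssim t/\varepsilon$, use $1\wedge y/\sqrt{u_m}\lesssim\theta(u_m)$ in Lemma 5. This gives

$$G_\tau(t;x,y)\lesssim\varepsilon t^{-1/2}(1\wedge x/\sqrt t)\,\tilde\Psi.\tag{16}$$

### D. Proof of Proposition 2(b) and (c)

For spread $\tau$, let $Y$ be the restriction of $\mathsf P_\tau$ to ordinary prompt spikes. Then $\mathsf P_\tau=F_\tau\mathsf Q+Y+Z$.

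The atom of $Y$ at $t=\tau_j$ is at most $\int_0^{K\varepsilon}G_{\tau\setminus j}(t;x,y)\,dy$. By (10) and (16), this is $\lesssim\varepsilon^2Wq(t)$. Together with (15), it proves (1) with

$$\lambda(du)=\tfrac12\delta_0(du)+\frac{1_{(0,\varepsilon^2)}(u)}{4\varepsilon\sqrt u}\,du .$$

Since $Wq\lesssim x(t+x^2)^{-3/2}$ and $\tau$ is spread, summation by parts gives $|Y|\lesssim\varepsilon^2(x^{-2}+Cx^{-1/2})\lesssim\varepsilon\zeta$.

We next bound $|Z|$. Samples with $|x-y|>1/\varepsilon$ have probability $\lesssim e^{-c/\varepsilon^2}$, because the drift and the sum of all jumps are bounded. The other extreme samples have probability $\lesssim\varepsilon^2$, by (16).

Before time $\varepsilon x$, the drift and the jumps move $\xi$ by at most $K(\varepsilon x+\varepsilon+(\varepsilon x)^{3/4})$. This is at most $x/2$ when $x/\varepsilon$ and $C$ are large. Extreme spikes therefore have probability $\lesssim e^{-cx/\varepsilon}$, a bound that is trivial when $x/\varepsilon$ is bounded.

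At ordinary outcomes, extend $F$ to all configurations by

$$\tilde F_\tau=\min_{\tau'\subseteq\tau,\ \tau'\text{ spread}}\Big[F_{\tau'}+K_1\varepsilon W\sum_{j\in\tau\setminus\tau'}\kappa(\tau_j)\Big],$$

where $K_1$ is the constant in (14). Put $\tilde F=0$ at extreme outcomes, and $\tilde X=\tilde F-1$. By (14), $\tilde F=F$ on spread configurations and $0\le\tilde F\lesssim CW$. Adding pulse $j$ changes $\tilde F$ by at most $K_1\varepsilon W\kappa(\tau_j)$.

At an ordinary outcome, $E_\Pi\tilde F$ differs from $E_\Pi G_\tau/\bar G$ in two ways. Configurations that are not spread contribute $\lesssim\varepsilon^{10}W$, by Lemma 6 and Hölder's inequality. Prompt spikes contribute $\lesssim C\int_0^{\varepsilon^2}\varepsilon Wu^{-1/2}du\lesssim\varepsilon W$, by (15).

Thus $|E_\Pi\tilde X|\lesssim\varepsilon W$ by Lemma 6. Since $E_\Pi\kappa(\tau_j)^2\lesssim\ell$, decomposition into martingale differences gives $E_\Pi\tilde X^2\lesssim\varepsilon\ell W^2$.

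Part (a) shows that the integral of $W^2\kappa(r)^2$ over ordinary outcomes, against $\mathsf Q$, is $\lesssim z^2\ell$ uniformly in $r$. The function $\tau\mapsto\|\tilde X\|_{L^2(\mathsf Q)}$ therefore has bounded differences $K\varepsilon z\sqrt\ell$. Its mean is $\lesssim z\sqrt{\varepsilon\ell}$. By McDiarmid's inequality, it exceeds $K\sqrt\varepsilon\,z\ell$ with probability at most $\varepsilon^{30}$, also when one $\tau_j$ is fixed.

Call $\tau$ regular if it is spread and this bound holds, and put $X=\tilde X1_{\rm regular}$. Removing the irregular set changes the two moments of $\tilde X$ negligibly, because $|\tilde X|\lesssim CW$. This completes the proof. ∎

### E. Proof of Lemma 4

Start a step at time $d_0$, and let $h'\asymp h$ be the length of the window in its clock. For a silent neuron, the initial value of $\xi$ has a fixed density $p$. By Appendix A, $p$ is bounded and Lipschitz, with $p(0)=0$. By parabolic boundary regularity and (10), $p'$ is continuous up to 0 and $\alpha:=p'(0)>0$.

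Expand the two survival probabilities as in Appendix B. The terms are now

$$\langle p,\;g_{u_0}D_1g_{u_1}\cdots D_mg_{u_m}1\rangle .$$

On the left, $\phi_u=p\,g_u$ has bounded supremum and Lipschitz norms, since its derivative is the Neumann heat flow of $p'$. On the right, $\psi_u=g_u1$ has $\|\psi_u'\|_1=1$. Indeed, $\psi_u'$ is the density of $\chi_u$, the absolute value of a centered Gaussian variable of variance $u$.

Adding a junction and a kernel of duration $u$ on either side multiplies the respective norms by at most $Ku^{-1/2}$, times $|a_j|$ for a synaptic junction. The two sides are joined by

$$|\langle\phi,D_j\psi\rangle|\le|a_j|\,\|\phi\|_\infty\|\psi'\|_1,\qquad|\langle\phi,\mathcal R\psi\rangle|\le\tfrac12a_j^2\|\phi'\|_\infty\|\psi'\|_1,$$

and by the analogous bound for a drift.

Every term in the difference of the two expansions contains a repeated index $j$ or a junction $\mathcal R$ belonging to some synapse $j$. Hold the time of one such junction fixed and integrate over the other $m-1$ times. This gives a factor $(K\sqrt h)^{m-1}$. The remaining integral gives $\int_0^{h'}\rho_j=m_j$. Hence all terms with $m\ge2$ together contribute at most $K\sqrt h\sum_jJ_{ij}^2m_j$.

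By (12) and integration by parts, the contribution of $m=1$ to $p_i^{\rm del}-p_i^{\rm fil}$ is

$$\sum_j\int_0^{h'}\rho_j(r)\int_0^{a_j}(a_j-s)\,E\phi_r'(\chi_{h'-r}-s)\,ds\,dr .$$

For either sign of $a_j$, the inner integral is taken against a positive measure of mass $a_j^2/2\asymp J_{ij}^2$.

There is a fixed $x_1>0$ such that $\phi_r'\ge\alpha/2$ on $(0,x_1)$ for all $r\le h'$, once $h$ is small. Also $|\phi_r'|\le K$ everywhere. If $h'-r\ge\varepsilon$, then $\chi_{h'-r}$ exceeds $|s|=O(\varepsilon)$ with probability $1-O(\sqrt\varepsilon)$. It exceeds $x_1/2$ with a probability that tends to zero with $h$.

The expectation is therefore at least $\alpha/4$ for these $r$. The times with $h'-r<\varepsilon$ cost at most $K\varepsilon\sum_jJ_{ij}^2\lesssim\varepsilon^2$. Altogether,

$$p_i^{\rm del}-p_i^{\rm fil}\ge(c-K\sqrt h)\sum_jJ_{ij}^2m_j-K\varepsilon^2,$$

with $c$ and $K$ independent of small $h$. Fixing $h$ small enough proves the lemma. ∎
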